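# The cost of long steps in inertial forward-backward methods with subgradient corrections

Claude

*Autonomous unpublished manuscript*

**Abstract**

Barik and Pattanaik [4] use a subgradient correction to enlarge the step size $\lambda$ of the accelerated forward-backward method from $1/L$ to any value below $2/L$. We ask how far the step can be enlarged, and at what cost. We consider all methods that use one constant step $\lambda$ and combine past forward-backward steps with coefficients fixed in advance. For every $\lambda>0$, we give such a method whose objective gap, at an averaged iterate, is $\mathcal O(1/t^2)$ and whose smallest squared subdifferential norm is $o(1/t^3)$. Our main result is a matching lower bound, in dimension at most $2N+3$ for $N$ iterations. Once $N$ exceeds a threshold of order $(2+\lambda L)^2\log(2+\lambda L)$, the best worst-case objective gap in this class is of exact order $(\lambda L+\frac1{\lambda L})LR^2/N^2$, where $R$ is the initial distance to a minimizer. Moreover, when $N+1\le(\lambda L-1)/8$, no method of the class guarantees a gap below $LR^2/16$.

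**Keywords.** *Composite convex optimization, Inertial forward-backward algorithm, Subgradient correction, Lower complexity bound*

**MSC codes.** *65K05, 90C25, 90C60*

## 1 Introduction

We study the composite problem

$$\min_{u\in\mathbb R^d} f(u)=g(u)+h(u), \tag{1}$$

where $g$ is convex with an $L$-Lipschitz gradient and $h$ is proper, lower semicontinuous and convex. Forward-backward methods for (1) are built from the map

$$T(\omega)=\operatorname{Prox}_{\lambda h}\big(\omega-\lambda\nabla g(\omega)\big). \tag{2}$$

For $\lambda\le 1/L$, iterating $T$ gives an objective gap $\mathcal O(1/t)$, and the inertial method FISTA of Beck and Teboulle [6] gives $\mathcal O(1/t^2)$. Su et al. [22] related such methods to a differential equation with vanishing damping, and Attouch and Peypouquet [3] obtained the rate $o(1/t^2)$ for stronger damping. The high-resolution equations of Shi et al. [20] and the Hessian-driven damping of Attouch et al. [2] add a gradient correction to the inertial term. Adly [1] recently widened the parameter range of [2].

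He and Fang [14] carried these corrections over to (1) by reusing the subgradient produced by the proximal step. Barik and Pattanaik [4] observed that a correction also permits a longer step. With the indexing $u_t=T(\omega_t)$, their algorithm IFBASC reads

$$\omega_{t+1}=u_t+\Big(1-\frac\alpha t\Big)(u_t-u_{t-1})+\frac{\beta-\alpha/t}{\beta+1}(\omega_t-u_t). \tag{3}$$

For $\alpha\ge3$ and $\lambda L<\frac{2\beta+1}{\beta+1}$, they obtain the rate $\mathcal O(1/t^2)$ for the objective gap and $o(1/t^3)$ for the smallest squared subdifferential norm. Their step size limit tends to $2/L$ as $\beta$ grows.

Without acceleration, longer steps are known to be usable. Giselsson [10] reaches $\lambda<4/L$ by a projection correction. A line search between $\omega$ and $T(\omega)$ allows every $\lambda$, with rate $\mathcal O(1/t)$ [7, 24]. This raises two questions. Is there a step size beyond which no correction preserves acceleration? And how does the best guarantee depend on the step size?

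We answer both questions for *fixed-coefficient methods*, in which each point is a prescribed affine combination of the starting point and all earlier values of $T$. For $\lambda=1/L$, this is the class studied by Kim and Fessler [17]. It contains FISTA, the recursion (3), and their variants with any number of inertial and correction terms.

The lower bounds that we know of for this class are of order $\max\{L,1/\lambda\}R^2/N^2$; see Nesterov [18] and Jang et al. [15]. They show no loss from a long step, and no problem with only one of the two terms can show one. If $h=0$, then $T$ reveals $\nabla g$ and Nesterov's method gives $\mathcal O(LR^2/N^2)$. If $g=0$, Güler's method [12] gives $\mathcal O(R^2/(\lambda N^2))$. We prove that the two terms together cost a further factor of order $\lambda L$ when $\lambda L$ is large.

The proof uses the duality behind performance estimation [8, 23], in which a convergence proof is encoded by matrices of multipliers. The relevant cone of matrices is classical in control theory [26]; see also [21]. Grimmer et al. [11] and Vernimmen et al. [25] analyze all such certificates in order to identify optimal methods for a single smooth function. Here $g$ and $h$ have different multiplier matrices, and the main work is to compare them.

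**Main Contribution**

(i) For every $\lambda>0$, we give a fixed-coefficient method with one evaluation of $T$ per iteration and the two rates $\mathcal O(1/t^2)$ and $o(1/t^3)$. The objective gap is measured at an average of the forward-backward points (Theorem 5).

(ii) For every $N$-step fixed-coefficient method, we obtain a problem of dimension at most $2N+3$ on which the gap is at least
$$\frac{R^2}{64\lambda\lceil (N+1)/m\rceil^2},\qquad m=\max\Big\{1,\Big\lfloor\frac{\lambda L-1}{8}\Big\rfloor\Big\}.$$
No assumption is made on the signs, memory or time dependence of the coefficients (Theorem 10).

(iii) If $N+1\le(\lambda L-1)/8$, the lower bound improves to $LR^2/16$ (Theorem 10).

(iv) For $N$ beyond an explicit threshold depending only on $\lambda L$, the optimal worst-case gap of the class has order $(\lambda L+\frac1{\lambda L})LR^2/N^2$, with universal constants (Theorem 11).

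## 2 Preliminaries

We refer to [5, 19] for standard facts on subdifferentials, proximal operators and Moreau envelopes.

**Assumption 1.** *The function $g:\mathbb R^d\to\mathbb R$ is convex and $\nabla g$ is $L$-Lipschitz, with $L>0$. The function $h$ is proper, lower semicontinuous and convex. The set $S=\arg\min f$ is nonempty.*

**Definition 1.** An *$N$-step fixed-coefficient method* is a strictly lower triangular real matrix $H$ of size $N+1$, which may depend on $N$, $\lambda$ and $L$. From a starting point $\omega_1$ it generates

$$\omega_t=\omega_1+\sum_{i<t}H_{ti}(u_i-\omega_1),\qquad u_t=T(\omega_t), \tag{4}$$

and returns $\omega_{N+1}$. We write $\mathcal R_N(\lambda,L)$ for the infimum of the numbers $C$ such that some such method guarantees

$$f(\omega_{N+1})-\min f\le C\|\omega_1-u^*\|^2$$

in every dimension, for all $g,h$ satisfying Assumption 1, all $\omega_1$ and all $u^*\in S$.

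The last row of $H$ is free, so the output may be $u_N$ or any prescribed average. IFBASC has the form (4) if its first correction, which in [4] uses a subgradient supplied by the user, is set to zero.

**Lemma 1.** *Let $0\le\theta\le1$.*

*(i) For all $y,y^+,u,v\in\mathbb R^d$,*
$$g(y^+)\le(1-\theta)g(y)+\theta g(u)+\langle\nabla g(v),y^+-(1-\theta)y-\theta u\rangle+\tfrac L2\|y^+-v\|^2.$$

*(ii) Let $\varphi$ be convex, $y,u\in\operatorname{dom}\varphi$ and $\sigma\in\partial\varphi(v)$. If $y^+=(1-\nu)y+\nu v$ with $\theta\le\nu\le1$, then*
$$\varphi(y^+)\le(1-\theta)\varphi(y)+\theta\varphi(u)+\langle\sigma,y^+-(1-\theta)y-\theta u\rangle.$$

*Proof.* For (i), combine the descent inequality at $v$ with the gradient inequalities from $v$ to $y$ and to $u$. For (ii), start from $\varphi(y^+)\le(1-\nu)\varphi(y)+\nu\varphi(v)$. Then use $\varphi(v)\le\varphi(y)+\langle\sigma,v-y\rangle$ with weight $\nu-\theta$, and $\varphi(v)\le\varphi(u)+\langle\sigma,v-u\rangle$ with weight $\theta$. □

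**Lemma 2** (Theorem 2.1.7, [18]). *For $N\ge1$ and $\ell>0$, there is a convex quadratic $\phi$ on $\mathbb R^{2N+1}$, with $\ell$-Lipschitz gradient and a minimizer $u^*\ne0$, with the following property. If $\omega_1=0$ and $\omega_{t+1}\in\operatorname{span}\{\nabla\phi(\omega_1),\dots,\nabla\phi(\omega_t)\}$ for all $t$, then*
$$\phi(\omega_{N+1})-\min\phi\ge\frac{3\ell\|u^*\|^2}{32(N+1)^2}.$$

For a square matrix $A$, put $A^s=(A+A^\top)/2$ and $A[p]=\langle p,Ap\rangle$. The signs $\le$ and $<$ between vectors or matrices are entrywise, and $\preceq$ is the semidefinite order. The vector of ones is $\mathbf 1$, and $e_i$ is the $i$-th unit vector.

We call $A$ *dominant* if its off-diagonal entries are nonpositive, $A\mathbf 1>0$ and $A^\top\mathbf 1>0$. Then $A^s\succ0$ by diagonal dominance, so $A$ is invertible. Transposes and principal submatrices of dominant matrices are dominant.

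**Lemma 3.** *Let $A$ and $B$ be dominant matrices of the same size.*

*(i) If, for every $j$, either $v_j\ge0$ or $(Av)_j\ge0$, then $v\ge0$. In particular, $A^{-1}\ge0$.*

*(ii) Every Schur complement of $A$ is dominant.*

*(iii) $A^{-1}BA^{-1}\le\operatorname{tr}(A^{-1}B)\,A^{-1}$.*

*Proof.* (i). If the smallest entry $v_j$ were negative, then $(Av)_j\le v_j(A\mathbf 1)_j<0$.

(ii). Let $\tilde A=A_{11}-A_{12}A_{22}^{-1}A_{21}$. By (i), $\tilde A\le A_{11}$ and $\tilde A\mathbf 1=(A\mathbf 1)_1-A_{12}A_{22}^{-1}(A\mathbf 1)_2>0$. The same argument applies to $A^\top$.

(iii). Put $P=A^{-1}$. Its diagonal is positive because $A^s\succ0$. The vectors $P_{ii}\mathbf 1-Pe_i$ and $P_{ii}Pe_l-P_{il}Pe_i$ vanish at index $i$, and their images under $A$ are nonnegative at all other indices. By (i),

$$P_{ji}\le P_{ii},\qquad P_{ji}P_{il}\le P_{ii}P_{jl}.$$

The second relation is the path product inequality [16], and it is an equality for $j=i$. The signs of the entries of $B$ now give $\kappa_i:=(BP)_{ii}\ge0$ and $(BP)_{il}\le\kappa_iP_{il}/P_{ii}$. Hence

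$$(PBP)_{jl}\le\sum_i\kappa_i\frac{P_{ji}P_{il}}{P_{ii}}\le P_{jl}\sum_i\kappa_i. \qquad\square$$

## 3 An algorithm for every step size

When $\lambda L$ is large, $g$ may be very large at $u_t=T(\omega_t)$. We therefore move only a fraction $\rho\approx1/(\lambda L)$ of the way towards $u_t$. We do this twice: from an average $x_t$ of the earlier points $u_i$, which controls $h$, and from $\omega_t$, which controls $g$. The difference of the two results serves as the inertial direction.

**Algorithm 1** Long-step inertial forward-backward algorithm

> **Initialize:** $\lambda>0$, $\rho=\dfrac1{2+\lambda L}$, $w_0=x_0\in\operatorname{dom}h$.
>
> **for** $t=0,1,\dots$ **do**
>
> $\quad\omega_t=x_t+\gamma_t(w_t-x_t)$, where $\gamma_t=\dfrac1{1-\rho}\Big(1-\dfrac3{t+4/\rho}\Big)$,
>
> $\quad u_t=\operatorname{Prox}_{\lambda h}(\omega_t-\lambda\nabla g(\omega_t))$,
>
> $\quad x_{t+1}=x_t+\rho(u_t-x_t)$,
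>
> $\quad w_{t+1}=\omega_t+2\rho(u_t-\omega_t)$.
>
> **end for**

Put $G_t=(\omega_t-u_t)/\lambda$. Then $\sigma_t:=G_t-\nabla g(\omega_t)\in\partial h(u_t)$, so $G_t$ is the subgradient correction used in [4, 14]. With $\delta_t=w_t-x_t$, the updates become

$$x_{t+1}=x_t+\rho\gamma_t\delta_t-\rho\lambda G_t,\qquad \delta_{t+1}=(1-\rho)\gamma_t\delta_t-\rho\lambda G_t. \tag{5}$$

We will use repeatedly that $\rho\le\frac12$ and $\rho\lambda L=1-2\rho$.

## 4 Lyapunov function

The energy evaluates $h$ at $x_t$, and $g$ at two points whose midpoint is $x_t$. Fix $u^*\in S$ and set

$$k_t=t+\frac4\rho,\qquad\theta_t=\frac2{k_t},\qquad s=\frac{\rho^2\lambda}{1-\rho},\qquad D_t=\frac s4(k_t-1)(k_t-1+2\lambda L),$$

$$y_t=x_t-\delta_t,\qquad \pi_t=x_t-u^*+\frac{\rho\gamma_t}{\theta_t}\delta_t,\qquad \Delta_t=\frac{g(w_t)+g(y_t)}2+h(x_t)-\min f.$$

By convexity, $\Delta_t\ge f(x_t)-\min f\ge0$. Define

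$$\mathcal E_t=D_t\Delta_t+\tfrac12\|\pi_t\|^2.$$

**Lemma 4.** *Under Assumption 1, $\mathcal E_{t+1}\le\mathcal E_t-\rho^2\lambda D_{t+1}\|G_t\|^2$ for all $t\ge0$.*

*Proof.* By (5), $y_{t+1}=x_t-(1-2\rho)\gamma_t\delta_t$. Therefore

$$y_{t+1}=(1-\nu_t)y_t+\nu_t\omega_t,\qquad \nu_t=\frac{1-(1-2\rho)\gamma_t}{1+\gamma_t}.$$

Since $0<\gamma_t\le1/(1-\rho)$, we have $1\ge\nu_t\ge\rho/(2-\rho)\ge\theta_t$. Also $\rho\ge\theta_t$.

We use Lemma 1 three times, with $\theta=\theta_t$ and $u=u^*$. Apply part (i) to $g(w_{t+1})$ and part (ii) to $g(y_{t+1})$, both with $v=\omega_t$. Apply part (ii) to $h(x_{t+1})$ with $v=u_t$. Adding the three inequalities with weights $\frac12,\frac12,1$ gives

$$\begin{aligned}\Delta_{t+1}&\le(1-\theta_t)\Delta_t+\langle G_t,x_{t+1}-(1-\theta_t)x_t-\theta_tu^*\rangle+L\rho^2\lambda^2\|G_t\|^2\\&=(1-\theta_t)\Delta_t+\theta_t\langle G_t,\pi_t\rangle-2\rho^2\lambda\|G_t\|^2.\end{aligned} \tag{6}$$

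Next, $\gamma_t/\theta_t=(k_t-3)/(2(1-\rho))$. When (5) is substituted in $\pi_{t+1}-\pi_t$, the terms in $\delta_t$ cancel, and

$$\pi_{t+1}=\pi_t-\Big(\rho\lambda+\frac s2(k_t-2)\Big)G_t=\pi_t-\theta_tD_{t+1}G_t. \tag{7}$$

Finally,

$$D_t-(1-\theta_t)D_{t+1}=\frac s4(1+2\lambda L)\ge0,\qquad \theta_t^2D_{t+1}=s\Big(1+\frac{2\lambda L}{k_t}\Big)\le s\Big(\frac32-\rho\Big)\le2\rho^2\lambda.$$

Multiply (6) by $D_{t+1}$ and add $\frac12\|\pi_{t+1}\|^2$, expanded by (7). The inner products cancel, and the last two estimates give the claim. □

**Theorem 5.** *Let Assumption 1 hold, $\lambda>0$ and $u^*\in S$. Then Algorithm 1 satisfies:*

*(i) for all $t\ge1$,*
$$f(x_t)-\min f\le\frac{(2+\lambda L)^2}{\lambda t^2}\Big(2\|x_0-u^*\|^2+28\lambda\big(f(x_0)-\min f\big)\Big);$$

*(ii) $\sum_t t^2\operatorname{dist}^2(0,\partial f(u_t))<+\infty$, and $\min_{i\le t}\operatorname{dist}^2(0,\partial f(u_i))=o(1/t^3)$.*

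*Proof.* (i). Lemma 4 gives $D_t\Delta_t\le\mathcal E_0$. It remains to note that $\delta_0=0$, $D_t\ge\rho^2\lambda t^2/4$ and

$$D_0=\lambda\frac{(4-\rho)(6-5\rho)}{4(1-\rho)}\le7\lambda.$$

(ii). Summing Lemma 4 gives $\sum_t t^2\|G_t\|^2<+\infty$. The vector $\sigma_t+\nabla g(u_t)\in\partial f(u_t)$ has norm at most $(1+\lambda L)\|G_t\|$, which proves the first claim. The part of the series with $t/2\le i\le t$ tends to zero and is at least $t^3/8$ times the minimum. This proves the second claim. □

To bound $\mathcal R_N$, we must remove the initial objective gap from (i). We do so by a preliminary phase anchored at the starting point, in the spirit of Halpern's iteration [13]. Put

$$N_0=1+\big\lceil4(2+\lambda L)^2\log(2+\lambda L)\big\rceil. \tag{8}$$

**Lemma 6.** *Let Assumption 1 hold, $u^*\in S$, $v_0\in\mathbb R^d$ and $R=\|v_0-u^*\|$. Define*
$$v_1=T(v_0),\qquad v_{j+1}=(1-\rho)v_j+\rho\,T\big((1-\rho)v_j+\rho v_0\big)\quad(j\ge1).$$
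*Then $\|v_{N_0}-u^*\|\le3R$ and $f(v_{N_0})-\min f\le2R^2/\lambda$.*

*Proof.* Moving a linear term from $g$ to $h$ changes neither $T$ nor $f$. After also translating and subtracting constants, we may assume that $u^*=0$, $g\ge g(0)=0$ and $h\ge h(0)=0$. Define

$$\hat g(v)=\frac{g((1-\rho)v+\rho v_0)}{1-\rho},\qquad\hat h(v)=h(v)+\frac\rho{2\lambda}\|v-v_0\|^2,\qquad\hat f=\hat g+\hat h.$$

The optimality condition shows that $u=T((1-\rho)v_j+\rho v_0)$ minimizes

$$\Psi(y)=\hat g(v_j)+\langle\nabla\hat g(v_j),y-v_j\rangle+\hat h(y)+\frac{1-\rho}{2\lambda}\|y-v_j\|^2.$$

Since $\nabla\hat g$ is $(1-\rho)L$-Lipschitz and $\rho L\le1/\lambda$, we have $\hat f(v_{j+1})\le(1-\rho)\hat f(v_j)+\rho\Psi(u)$. Since $\hat f$ is $(\rho/\lambda)$-strongly convex,

$$\Psi(u)\le\Psi((1-\rho)v_j)\le\hat f((1-\rho)v_j)+\frac{(1-\rho)\rho^2}{2\lambda}\|v_j\|^2\le(1-\rho)\hat f(v_j)+\rho\hat f(0).$$

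Hence

$$\hat f(v_{j+1})\le(1-\rho^2)\hat f(v_j)+\rho^2\hat f(0). \tag{9}$$

We have $g\le\frac L2\|\cdot\|^2$ and $L/(1-\rho)\le1/(\rho\lambda)$, so $\hat f(0)\le\rho R^2/\lambda$. The point $\zeta=v_0-\lambda\nabla g(v_0)$ has norm at most $(1/\rho-1)R$. Moreover $\|v_1\|\le\|\zeta\|$ and $h(v_1)\le\|\zeta\|^2/(2\lambda)$. Thus

$$\hat f(v_1)\le\frac{R^2}{2\lambda}\big(\rho^{-3}+\rho^{-2}+\rho^{-1}\big)\le\frac{R^2}{\lambda\rho^3}.$$

By (8), $(1-\rho^2)^{N_0-1}\le\rho^4$. So (9) gives $\hat f(v)\le2\rho R^2/\lambda$ for $v=v_{N_0}$. In particular $\|v-v_0\|\le2R$, which proves the first claim.

For the second, let $\omega=(1-\rho)v+\rho v_0$. The descent inequality and $\|\nabla g(\omega)\|^2\le2Lg(\omega)$ give $g(v)\le2g(\omega)+L\rho^2\|v-v_0\|^2$. Therefore $f(v)\le2\hat f(v)\le2R^2/\lambda$. □

## 5 Lower bound for fixed-coefficient methods

Replacing $(g,h)$ by $(\lambda g,\lambda h)$ and the step by $1$ leaves $T$ unchanged. Until Theorem 10 we therefore take $\lambda=1$ and write $a$ for the Lipschitz constant, which equals $\lambda L$ in the original scale. Fix a method $H$ and put $n=N+1$.

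### 5.1 Certificates

For matrices $A,B$ and vectors $p,q\in\mathbb R^n$, define

$$\mathcal Q(p,q)=\langle p,AHx\rangle+\frac1aA[p]+\langle q,Bx\rangle,\qquad x=(I-H)^{-1}(p+q). \tag{10}$$

For $\tau>0$, a *$\tau$-certificate* is a pair $(A,B)$ of dominant matrices with $A[\mathbf 1]=1$ and

$$\mathcal Q(p,q)>\frac1{4\tau}\big(\langle p,A\mathbf 1\rangle+\langle q,B\mathbf 1\rangle\big)^2\qquad\text{for all }(p,q)\ne0. \tag{11}$$

The entries of $A$ and $B$ are the weights that a convergence proof would give to the convexity inequalities of $g$ and $h$. The next lemma is the form of performance estimation duality that we need. Its functions come from Rockafellar's construction for cyclically monotone sets [19, Theorem 24.8].

**Lemma 7.** *Suppose that no $\tau$-certificate exists. Then there are convex functions $g,h$ on $\mathbb R^{2n+1}$ and a point $\omega_1\neq0$ with the following properties. Both functions are nonnegative and vanish at $0$, $\nabla g$ is $a$-Lipschitz, $h$ is finite and piecewise affine, and the points (4) satisfy*
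$$g(\omega_t)\ge\tau\|\omega_1\|^2\qquad(1\le t\le n).$$

*Proof.* For $(\xi,p,q)\in\mathbb R^{1+2n}$, with $x$ as in (10), put

$$u=\xi\mathbf 1-x,\qquad\omega=\xi\mathbf 1-Hx,\qquad z=\omega-p/a. \tag{12}$$

Then $\omega-u=p+q$ and $\omega=\xi\mathbf 1+H(u-\xi\mathbf 1)$. For dominant $A,B$, consider the quadratic form

$$\begin{aligned}F_{A,B}&=\tau A[\mathbf 1]\xi^2-\langle p,Az\rangle-\langle q,Bu\rangle\\&=\tau A[\mathbf 1]\xi^2-\xi\big(\langle p,A\mathbf 1\rangle+\langle q,B\mathbf 1\rangle\big)+\mathcal Q(p,q).\end{aligned}$$

If it were positive definite, scaling to $A[\mathbf 1]=1$ and minimizing over $\xi$ would give a $\tau$-certificate. So the convex cone of these forms misses the open cone of positive definite forms. By separation, there is a nonzero matrix $\Gamma\succeq0$ with $\operatorname{tr}(\Gamma F_{A,B})\le0$ for all dominant $A,B$.

Write $\Gamma$ as the Gram matrix of vectors $\xi,p_1,\dots,p_n,q_1,\dots,q_n\in\mathbb R^{2n+1}$. Define vectors $u_t,\omega_t,z_t$ by the linear formulas (12), and put $p_0=q_0=u_0=z_0=0$.

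For a simple directed cycle $C$ on $\{0,\dots,n\}$, let $A_C=\sum_{(i,j)\in C}e_i(e_i-e_j)^\top$, where $e_0=0$. The matrix $A_C+\eta I$ is dominant for $\eta>0$. Also $A_C[\mathbf 1]$ equals $1$ if $C$ visits $0$, and $0$ otherwise. Use the pairs $(A_C+\eta I,\eta I)$ and $(\eta I,A_C+\eta I)$, and let $\eta\to0$. We obtain

$$\sum_{(i,j)\in C}\langle p_i,z_i-z_j\rangle\ge\tau A_C[\mathbf 1]\|\xi\|^2,\qquad\sum_{(i,j)\in C}\langle q_i,u_i-u_j\rangle\ge0. \tag{13}$$

Give the arc $(i,j)$ the length $\langle p_i,z_i-z_j\rangle$ if $i\ne0$, and the length $-\tau\|\xi\|^2$ if $i=0$. By (13), no cycle has negative length. Let $\varphi_i$ be the length of a shortest path from $i$ to $0$. Then $\varphi_0=0$ and

$$\varphi_j\ge\varphi_i+\langle p_i,z_j-z_i\rangle\quad(0\le i,j\le n),\qquad\varphi_t\ge\tau\|\xi\|^2\quad(t\ge1).$$

The function $\varphi(v)=\max_{0\le i\le n}\{\varphi_i+\langle p_i,v-z_i\rangle\}$ therefore satisfies $\varphi\ge\varphi(0)=0$, $\varphi(z_t)=\varphi_t$ and $p_t\in\partial\varphi(z_t)$. Let

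$$g(v)=\min_y\Big\{\varphi(y)+\frac a2\|v-y\|^2\Big\}.$$

This Moreau envelope is convex, has an $a$-Lipschitz gradient, and satisfies $g\ge g(0)=0$. Since $\omega_t=z_t+p_t/a$, we have $\nabla g(\omega_t)=p_t$ and $g(\omega_t)\ge\varphi_t\ge\tau\|\xi\|^2$.

The same shortest path construction, applied to the second inequality in (13), gives a finite piecewise affine convex function $h\ge h(0)=0$ with $q_t\in\partial h(u_t)$. The relation $\omega_t-u_t=p_t+q_t$ now says that $u_t=T(\omega_t)$. So these vectors form the trajectory (4) from $\omega_1=\xi$.

If $\xi$ were zero, then $T(0)=0$ would force all $\omega_t$ and $u_t$ to vanish. Then all $p_t=\nabla g(0)$ and all $q_t$ would vanish too, contrary to $\Gamma\ne0$. □

### 5.2 A trace inequality

We next show that a long step forces $B$ to be small compared with $A$, whatever the method. From now on $a>1$ and

$$\varepsilon=\frac4{a-1}.$$

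The matrix $Z$ in the following proof is a geometric mean in the sense of Drury [9].

**Lemma 8.** *Let $A,B,H$ be $k\times k$ matrices with $A^s\succ0$, $B^s\succ0$ and $H$ strictly lower triangular. If the form (10) is nonnegative, then:*

*(i) $\langle p,(B-AH)x\rangle^2\le\varepsilon A[p]B[x]$ for all $p,x\in\mathbb R^k$;*

*(ii) $\operatorname{tr}(A^{-1}B)\le k\varepsilon$.*

*Proof.* (i). Fix $x$ and put $v=(B-AH)x$ and $\chi=(A^s)^{-1}[v]$. With $q=(I-H)x-p$, the inequality $\mathcal Q\ge0$ reads

$$\langle p,v\rangle-\frac1aA[p]\le B[x]-\langle Hx,Bx\rangle.$$

The maximum of the left side over $p$ is $a\chi/4$. On the right side,

$$\langle Hx,Bx\rangle=A[Hx]+\langle Hx,v\rangle\ge-\chi/4.$$

Hence $\chi\le\varepsilon B[x]$, and (i) follows from the Cauchy-Schwarz inequality.

(ii). Put $X=A(H+\frac\varepsilon2I)$. By (i) with $p=x$,

$$X[x]\ge B[x]-\sqrt{\varepsilon A[x]B[x]}+\frac\varepsilon2A[x]\ge\frac12B[x]. \tag{14}$$

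Since $H$ is nilpotent, the binomial series gives a real lower triangular matrix $W$ with $W^2=H+\frac\varepsilon2I$ and all diagonal entries equal to $\sqrt{\varepsilon/2}$. Put

$$Z=AW,\qquad\Sigma=Z^s,\qquad P=(A^{-1})^s.$$

For every $x$,

$$2\langle Wx,\Sigma x\rangle=\langle Wx,Zx\rangle+\langle ZWx,x\rangle=P[Zx]+X[x].$$

Thus

$$W^\top\Sigma+\Sigma W=Z^\top PZ+X^s\succ0. \tag{15}$$

The eigenvalues of $W$ are positive, so $\Sigma=\int_0^\infty e^{-tW^\top}(Z^\top PZ+X^s)e^{-tW}dt\succ0$. Writing $Z=\Sigma+Y$ with $Y$ skew-symmetric, we get

$$Z\Sigma^{-1}Z^\top=\Sigma+Y\Sigma^{-1}Y^\top\succeq\Sigma.$$

Multiply (15) by $\Sigma^{-1}$, take traces and use (14). This gives

$$k\sqrt{2\varepsilon}=2\operatorname{tr}W\ge\operatorname{tr}(\Sigma P)+\tfrac12\operatorname{tr}(\Sigma^{-1}B^s)\ge\sqrt{2\operatorname{tr}(\Sigma P)\operatorname{tr}(\Sigma^{-1}B^s)}. \tag{16}$$

Now let $p^{(i)}=A^{-\top}\Sigma^{1/2}e_i$ and $x^{(i)}=\Sigma^{-1/2}e_i$. Then $\sum_iA[p^{(i)}]=\operatorname{tr}(\Sigma P)$ and $\sum_iB[x^{(i)}]=\operatorname{tr}(\Sigma^{-1}B^s)$. Since $\operatorname{tr}H=0$, part (i), the Cauchy-Schwarz inequality and (16) yield

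$$\operatorname{tr}(A^{-1}B)=\sum_i\big\langle p^{(i)},(B-AH)x^{(i)}\big\rangle\le\sqrt{\varepsilon\operatorname{tr}(\Sigma P)\operatorname{tr}(\Sigma^{-1}B^s)}\le k\varepsilon. \qquad\square$$

### 5.3 Analyzing blocks of iterations

We split the total weight $A[\mathbf 1]=1$ among blocks of about $a/8$ consecutive iterations. On each block, Lemmas 3 and 8 show that $B$ carries at most half the weight of $A$. Inequality (11) forces the two weights to agree up to $\mathcal O(\sqrt\tau)$. So each block has weight $\mathcal O(\sqrt\tau)$.

**Lemma 9.** *Let $a\ge9$, $m=\lfloor(a-1)/8\rfloor$ and $K=\lceil n/m\rceil$. If a $\tau$-certificate exists, then $\tau>1/(64K^2)$. If in addition $n\le m$, then $\tau>a/16$.*

*Proof.* Let $(A,B)$ be a $\tau$-certificate and put $c=A^\top\mathbf 1$. Note that $\varepsilon\le m\varepsilon\le\frac12$. Taking $p=\mathbf 1$ and $q=-\mathbf 1$ in (11) gives

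$$\big|1-B[\mathbf 1]\big|<2\sqrt{\tau/a}. \tag{17}$$

If $n\le m$, Lemma 3(iii) and Lemma 8(ii) give

$$B[\mathbf 1]=\langle c,A^{-1}BA^{-1}(A\mathbf 1)\rangle\le n\varepsilon\langle c,\mathbf 1\rangle\le\tfrac12.$$

Together with (17), this proves the second claim.

For the first claim, suppose that $\tau\le1/(64K^2)$. Then (17) gives $B[\mathbf 1]\le\frac{13}{12}$. Partition $\{1,\dots,n\}$ into $K$ consecutive blocks of at most $m$ indices, and fix a block $J$. The subscripts $-$ and $+$ refer to the indices before and after $J$. Terms involving an empty index set are omitted.

*Step 1: restriction to the block.* For $M\in\{A,B\}$, put

$$\tilde M=M_{JJ}-M_{J+}M_{++}^{-1}M_{+J},\qquad r_M=(M\mathbf 1)_J-M_{J+}M_{++}^{-1}(M\mathbf 1)_+.$$

By Lemma 3, $\tilde M$ is dominant and $r_M\ge0$. Let $\tilde{\mathcal Q}$ be the form (10) built from $\tilde A$, $\tilde B$ and $H_{JJ}$.

Given $\tilde p,\tilde q\in\mathbb R^J$, extend them to $p,q\in\mathbb R^n$ by requiring $p_-=q_-=0$ and $(A^\top p)_+=(B^\top q)_+=0$. Explicitly, $p_+=-A_{++}^{-\top}A_{J+}^\top\tilde p$. It follows that $\langle p,A\mathbf 1\rangle=\langle\tilde p,r_A\rangle$, and that $\langle p,Av\rangle=\langle\tilde p,\tilde Av_J\rangle$ whenever $v_-=0$. The same holds for $q$ and $B$.

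Since $H$ is strictly lower triangular, the vector $x$ in (10) satisfies

$$x_-=(Hx)_-=0,\qquad x_J=(I-H_{JJ})^{-1}(\tilde p+\tilde q),\qquad(Hx)_J=H_{JJ}x_J.$$

So (11) implies

$$\tilde{\mathcal Q}(\tilde p,\tilde q)\ge\frac1{4\tau}\big(\langle\tilde p,r_A\rangle+\langle\tilde q,r_B\rangle\big)^2. \tag{18}$$

In particular, Lemma 8(ii) applies on the block and gives

$$\operatorname{tr}(\tilde A^{-1}\tilde B)\le\tfrac12. \tag{19}$$

*Step 2: the weight of the block.* Define $b\in\mathbb R^n$ by $b_-=0$ and $(A^\top b)_j=c_j$ at all other indices. Lemma 3(i), applied with $A^\top$ to $b$ and to $\mathbf 1-b$, gives $0\le b\le\mathbf 1$. By construction,

$$\langle\mathbf 1-b,Av\rangle=0\qquad\text{whenever }v_-=0. \tag{20}$$

Write $\tilde b=b_J$. Eliminating $b_+=A_{++}^{-\top}(c_+-A_{J+}^\top\tilde b)$, we find

$$\tilde A^\top\tilde b=c_J-A_{+J}^\top A_{++}^{-\top}c_+\ge0 \tag{21}$$

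and

$$\mu_J:=\langle\tilde b,r_A\rangle=\langle b,A\mathbf 1\rangle-\langle A_{++}^{-\top}c_+,(A\mathbf 1)_+\rangle.$$

The subtracted term is the value of $\langle b,A\mathbf 1\rangle$ for the next block, and it is absent for the last block. For the first block, $b=\mathbf 1$. Hence the sum telescopes:

$$\sum_J\mu_J=A[\mathbf 1]=1. \tag{22}$$

*Step 3: two energy bounds.* For $M\in\{A,B\}$, define $y^M\in\mathbb R^n$ by

$$y^M_-=0,\qquad y^M_J=\tilde b,\qquad(My^M)_+=0.$$

Lemma 3(i) gives $0\le y^M\le\mathbf 1$. Since $(My^M)_J=\tilde M\tilde b$,

$$\tilde M[\tilde b]=M[y^M]=\langle b,My^M\rangle.$$

For $M=A$, relation (20) gives

$$\tilde A[\tilde b]=\langle c,y^A\rangle\le1. \tag{23}$$

Relation (20) also gives $A[\mathbf 1-b]=\langle\mathbf 1-b,A\mathbf 1\rangle\le1$ and $\langle\mathbf 1-b,AHy^B\rangle=0$. By Lemma 8(i) for the full matrices,

$$\tilde B[\tilde b]=\langle B^\top\mathbf 1,y^B\rangle-\langle\mathbf 1-b,(B-AH)y^B\rangle\le\frac{13}{12}+\sqrt{\tfrac12\tilde B[\tilde b]}.$$

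Consequently,

$$\tilde B[\tilde b]\le\tfrac94. \tag{24}$$

*Step 4: two test vectors.* First take $(\tilde p,\tilde q)=(\tilde b,-\tilde b)$ in (18). Then $\tilde{\mathcal Q}=\tilde A[\tilde b]/a\le\frac19$ by (23), so

$$\mu_J\le\langle\tilde b,r_B\rangle+\tfrac23\sqrt\tau. \tag{25}$$

Next take $\tilde q=\tilde b$ and $\tilde p=-\tilde A^{-\top}\tilde B^\top\tilde b$. Then $\langle\tilde p,\tilde Av\rangle=-\langle\tilde b,\tilde Bv\rangle$ for every $v$, and the method drops out of the form:

$$\tilde{\mathcal Q}=\langle\tilde b,\tilde B(\tilde p+\tilde b)\rangle+\frac1a\tilde A[\tilde p]=\tilde B[\tilde b]-\Big(1-\frac1a\Big)\tilde A[\tilde p].$$

This is at most $\frac94$ by (24). So (18) gives

$$\langle\tilde b,r_B\rangle\le\langle\tilde b,\tilde B\tilde A^{-1}r_A\rangle+3\sqrt\tau. \tag{26}$$

By (21) and Step 1, the vectors $\tilde A^\top\tilde b$ and $r_A$ are nonnegative. Lemma 3(iii) and (19) therefore give

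$$\langle\tilde b,\tilde B\tilde A^{-1}r_A\rangle=\langle\tilde A^\top\tilde b,\tilde A^{-1}\tilde B\tilde A^{-1}r_A\rangle\le\tfrac12\langle\tilde A^\top\tilde b,\tilde A^{-1}r_A\rangle=\tfrac12\mu_J. \tag{27}$$

Combining (25)–(27), we get $\mu_J\le\frac{22}3\sqrt\tau$ for every block. By (22), $1\le\frac{22}3K\sqrt\tau\le\frac{22}{24}$, a contradiction. □

We now return to a general step size.

**Theorem 10.** *Let $\lambda,L>0$, $N\ge1$ and $m=\max\{1,\lfloor(\lambda L-1)/8\rfloor\}$. For every $N$-step fixed-coefficient method, there are functions $g,h$ satisfying Assumption 1 in dimension at most $2N+3$, a point $u^*\in S$ and a starting point $\omega_1\ne u^*$ such that*

$$\min_{1\le t\le N+1}f(\omega_t)-\min f\ge\frac{\|\omega_1-u^*\|^2}{64\lambda\lceil(N+1)/m\rceil^2}. \tag{28}$$

*If $N+1\le(\lambda L-1)/8$, they can be chosen so that the left side of (28) is at least $\frac L{16}\|\omega_1-u^*\|^2$.*

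*Proof.* Rescale to $\lambda=1$. Suppose first that $a\ge9$. Take $\tau=1/(64K^2)$ for the first claim and $\tau=a/16$ for the second. By Lemma 9, no $\tau$-certificate exists. Lemma 7 provides the problem, with $u^*=0$ and $f\ge g$.

If $a<9$, then $m=1$ and the second claim is vacuous. Take $\phi$ from Lemma 2 with $\ell=\frac12$, and let $Q$ be its Hessian. Put $g=0$, $\omega_1=0$ and

$$h(u)=\tfrac12\langle u-u^*,Q(I-Q)^{-1}(u-u^*)\rangle.$$

Then $T=I-\nabla\phi$ and $h\ge\phi-\min\phi$. The points (4) satisfy the span condition of Lemma 2, and so does the sequence obtained by replacing $\omega_{N+1}$ with any earlier point. This gives (28). □

**Remark 1.** In all these examples $h$ is finite everywhere, so the bound does not come from infeasible points. Since (28) concerns the minimum over $t$, it also applies if function values are used to select the best of the points $\omega_t$.

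## 6 The optimal rate

**Theorem 11.** *There are universal constants $c_1,c_2>0$ such that, for all $\lambda,L>0$ and all $N\ge2N_0$, with $N_0$ given by (8),*

$$c_1\Big(\lambda L+\frac1{\lambda L}\Big)\frac L{N^2}\le\mathcal R_N(\lambda,L)\le c_2\Big(\lambda L+\frac1{\lambda L}\Big)\frac L{N^2}.$$

*The lower bound holds already for $N\ge\max\{1,\lambda L/8\}$.*

*Proof.* The quantity $(2+\lambda L)^2/\lambda$ lies between $1$ and $6$ times $(\lambda L+\frac1{\lambda L})L$. It is therefore enough to compare $\mathcal R_N$ with $(2+\lambda L)^2/(\lambda N^2)$.

Run the $N_0$ steps of Lemma 6, and then $N-N_0$ steps of Algorithm 1 from $x_0=v_{N_0}$. This is an $N$-step fixed-coefficient method with output $x_{N-N_0}$. By Theorem 5(i) and Lemma 6,

$$\mathcal R_N(\lambda,L)\le\frac{74(2+\lambda L)^2}{\lambda(N-N_0)^2},$$

which gives the upper bound for $N\ge2N_0$.

The number $m$ in Theorem 10 satisfies $2+\lambda L\le19m$. If $N\ge\max\{1,\lambda L/8\}$, then $N\ge m$, so $\lceil(N+1)/m\rceil\le2N/m$. The lower bound follows from (28). □

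## 7 Conclusion

The limit $2/L$ approached in [4] is not a limit for corrected forward-backward methods in general. With averaging, the rates $\mathcal O(1/t^2)$ and $o(1/t^3)$ hold for every step size. A long step does have a cost: for large $N$, it multiplies the best worst-case gap by a factor of order $\lambda L$, and no choice of fixed coefficients removes this factor. Within this class, the classical order $LR^2/N^2$ is attained exactly when $\lambda$ is of order $1/L$.

We have not optimized the constants, and our bounds do not match for all $N$ below the threshold in Theorem 11. The lower bound is proved for one constant step size and for coefficients chosen in advance. We do not know whether it persists for adaptive coefficients, or for corrections that weight $\nabla g(\omega_t)$ and $\sigma_t$ separately.
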